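\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\prox}{\operatorname{prox}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Convergence of the Proximal Policy Gradient Method
with Control Dependent Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Davey and Zheng that the control
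iterates of the proximal policy gradient method converge linearly, for linear
state dynamics with controlled diffusion and a sufficiently strongly convex
running or terminal cost. Two applications of It\^o's formula place the first
order remainder of the objective between two multiples of the squared norm.
The parallelogram law then shows that the update is a contraction. The argument
treats both types of cost together and uses no estimate or representation of
the adjoint processes. It also gives more than the original statement: the limit
is the unique optimal control, the rate and the range of step sizes are explicit,
and in the terminal cost case the structural and short horizon conditions reduce
to uniform injectivity of the matrix through which the control enters the diffusion.
\end{abstract}

\noindent\textbf{Keywords:} proximal policy gradient method, stochastic control,
linear convergence, backward stochastic differential equation, control constraints

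\smallskip
\noindent\textbf{AMS MSC:} 93E20, 49M05

\section{Introduction}

Gradient methods for stochastic control improve a control by moving it against
the derivative of the Hamiltonian, evaluated along the solution $(Y,Z)$ of an
adjoint backward stochastic differential equation (BSDE). The proximal policy
gradient method (PPGM) follows each such move by a projection onto the constraint
set. If the diffusion coefficient is controlled, the update contains $Z$, which
is hard to estimate pointwise.

\citet{RSZ} prove linear convergence of the PPGM for feedback controls when only
the drift is controlled. \citet{DZ} allow control in the diffusion of a linear
state equation. Their main result, Theorem 2.4, is the linear convergence of
the control processes to a stationary point when the running cost (the standard
case) or the terminal cost (the singular case) is sufficiently strongly convex.
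The remaining costs need not be convex.

Their proof, the only one we know of, has four stages. It represents the update
through the adjoints of stochastic integral operators built from the fundamental
matrix of the state equation. It splits the difference of two updates into four
terms, and estimates them separately in the two cases with a co-coercivity
inequality. It proves a lower bound on the terminal state in three subcases.
Finally, it passes to the limit using BSDE stability, and identifies the limit
using cited results on Fr\'echet differentiability and on stationary points.

The aim of this paper is to shorten that argument by estimating the objective
instead of the update. When the first order term is subtracted from a difference
of two costs, $Y$ and $Z$ cancel exactly. What is left is the sum of the Taylor
remainders of the three cost functions, which the hypotheses bound directly.
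The resulting two-sided inequality gives both the contraction and the optimality
of the limit. The operator representation, co-coercivity, BSDE stability and the
two cited results are not needed, and one weighted identity replaces the three
subcases. Beyond textbook calculus and Banach's fixed point theorem, we use only
the well-posedness of the linear equations that define the method.

We next record the origin of the ingredients, none of which is new on its own.
Gradient projection in Hilbert space goes back to \citet{Gold} and \citet{LP},
and is applied to stochastic control by \citet{DSL} and \citet{Gong}. The duality
between state and adjoint is the classical computation behind the maximum
principle \citep{YZ}. \citet{DZ} use it too, as well as the unweighted form of
our identity for the second moment of the state. The closest work in method is
\citet[Theorems 2.10 and 2.13]{KSSZ}, who analyse mirror descent through upper and
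lower first order bounds on the objective. They allow nonlinear dynamics, but
assume costs with bounded state derivatives and, for the lower bound, a convex
Hamiltonian and terminal cost, so their results do not cover the present problem.
That an injective diffusion matrix and a positive definite terminal weight give
uniform convexity is known for linear quadratic problems
\citep[Section 7]{SXY}. The parallelogram argument is that of
\citet[Theorem 4.1]{BAJN} and \citet[Lemma 2.1]{WW}, and we give it in full.
Our contribution is to combine these into a short, complete proof of the theorem,
under weaker hypotheses and with a stronger conclusion.

Section \ref{sec_problem} sets up the problem and states the main result
(Theorem \ref{thm_main}). Section \ref{sec_examples} contains two examples, one on
the sharpness of the rate and one on the distinction between control and feedback
iterates. Section \ref{sec_conc} concludes. The proofs are in the Appendix.

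\subsection{Notation}

Fix $T<\infty$. Let $W$ be a one-dimensional Brownian motion with augmented
natural filtration $(\mathcal F_t)_{t\in[0,T]}$. We write $\HH^2$ for the Hilbert
space of progressively measurable processes, of the dimension required by the
context, with
\[
\langle u,v\rangle=\E\int_0^T u_t^\top v_t\,dt,\qquad
\|u\|^2=\langle u,u\rangle<\infty .
\]
Processes that agree $dt\otimes d\mathbb P$-a.e.\ are identified. The space $\s^2$
consists of the continuous adapted processes with $\E\sup_t|X_t|^2<\infty$. Matrices
carry the operator norm, and $M\succeq N$ means that $M-N$ is positive semi-definite.

\section{Problem Formulation and PPGM}\label{sec_problem}

Let $A,C\colon[0,T]\to\R^{n\times n}$ and $B,D\colon[0,T]\to\R^{n\times m}$ be bounded
and measurable, and let $x_0\in\R^n$. A control $u\in\HH^2$ has state and cost
\begin{gather}
dX^u_t=(A_tX^u_t+B_tu_t)\,dt+(C_tX^u_t+D_tu_t)\,dW_t,\qquad X^u_0=x_0,\label{eq_state}\\
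J(u)=\E\Big[\int_0^T f_t(X^u_t,u_t)\,dt+g(X^u_T)\Big],\qquad
f_t(x,u)=f^1_t(x,u)+f^2_t(u).\notag
\end{gather}
We minimise $J$ over the set $\U$ of controls with values in a nonempty closed convex
set $U\subset\R^m$. The costs are measurable, and $f^1_t$, $f^2_t$, $g$ are
differentiable, with gradients that are Lipschitz with constants $L_1$, $L_2$, $L_g$
independent of $t$. The function $t\mapsto\partial_uf_t(0,0)$ is square integrable.
The functions $t\mapsto f_t(0,0)$ and $t\mapsto\partial_xf_t(0,0)$ are integrable; this
is implicit in \citet{DZ}, where it is needed to define $J$ and the adjoint equation.

\begin{assumption}\label{ass}
For some $\mu>0$, one of the following holds.
\begin{enumerate}
\item Standard case: $f^2_t-\frac\mu2|\cdot|^2$ is convex for every $t$.
\item Singular case: $g-\frac\mu2|\cdot|^2$ is convex, and there is $\delta>0$ with
$D_t^\top D_t\succeq\delta I$ for every $t$.
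\end{enumerate}
\end{assumption}

\begin{remark}\label{rem_ass}
Put $\A_t=A_t+A_t^\top+C_t^\top C_t$, $\B_t=B_t+C_t^\top D_t$ and $\D_t=D_t^\top D_t$.
In the singular case \citet{DZ} require, for all $t$, either
\begin{enumerate}
\item[(i)] $\A_t$ positive definite and $\D_t-\B_t^\top\A_t^{-1}\B_t\succeq\delta I$, or
\item[(ii)] $\A_t\succeq0$ and $\D_t-\B_t^\top\B_t\succeq\delta I$, with $T$ small unless
$\B\equiv0$.
\end{enumerate}
Each implies $\D_t\succeq\delta I$, so Assumption \ref{ass} holds whenever theirs does.
\end{remark}

The Hamiltonian is $H_t(x,u,y,z)=y^\top(A_tx+B_tu)+z^\top(C_tx+D_tu)+f_t(x,u)$, and the
adjoint BSDE is
\begin{equation}\label{eq_adjoint}
dY^u_t=-\big(A_t^\top Y^u_t+C_t^\top Z^u_t+\partial_xf_t(X^u_t,u_t)\big)\,dt+Z^u_t\,dW_t,
\qquad Y^u_T=\nabla g(X^u_T).
\end{equation}
We use the following standard facts \citep[Chapters 3 and 4]{Zhang}. For $u\in\HH^2$,
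equation \eqref{eq_state} has a unique solution in $\s^2$. A linear BSDE with bounded
coefficients, square integrable terminal value and free term $h$ satisfying
$\E(\int_0^T|h_t|\,dt)^2<\infty$ has a unique solution in $\s^2\times\HH^2$. Since
the gradients of the costs grow linearly, $J(u)$ is finite, \eqref{eq_adjoint} is
well posed, and
\[
G(u)_t:=\partial_uH_t(X^u_t,u_t,Y^u_t,Z^u_t)
=B_t^\top Y^u_t+D_t^\top Z^u_t+\partial_uf_t(X^u_t,u_t)
\]
belongs to $\HH^2$. Let $\prox_U$ be the Euclidean projection onto $U$. It is
$1$-Lipschitz, so applied pointwise it maps $\HH^2$ into $\U$.

\begin{definition}[PPGM control iterates]
Given $\tau>0$ and $u^0\in\U$, let
\begin{equation}\label{eq_update}
u^{k+1}=\Phi(u^k),\qquad\text{where}\quad\Phi(u)_t:=\prox_U\big(u_t-\tau G(u)_t\big).
\end{equation}
\end{definition}

This is recursion (9) of \citet{DZ}, the sequence for which their convergence theorem
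is proved. Its relation to their feedback iterates is discussed in Example
\ref{ex_feedback}. Following them, we call $u^*\in\U$ \emph{stationary} if
\[
\liminf_{v\to u^*}\frac{(J+\iota)(v)-J(u^*)}{\|v-u^*\|}\ge0,
\]
where $\iota=0$ on $\U$ and $\iota=\infty$ elsewhere.

Let $a,b,d$ be the suprema of $|\A_t|,|\B_t|,|\D_t|$ over $[0,T]$. Define
\begin{equation}\label{eq_const}
\kappa=(b^2+d)e^{(a+2)T}\qquad\text{and, in the singular case,}\qquad
\lambda=\tfrac\delta2e^{-(a+2b^2/\delta)T},
\end{equation}
and put
\[
\beta=L_1(1+\kappa)+L_2+L_g\kappa,\qquad
\alpha=\begin{cases}
\mu-L_1(1+\kappa)-L_g\kappa&\text{in the standard case,}\\
\lambda\mu-L_1(1+\kappa)-L_2&\text{in the singular case.}
\end{cases}
\]
The terms subtracted in $\alpha$ do not involve the strongly convex cost. Hence
$\alpha>0$ as soon as $\mu$ exceeds a threshold fixed by the other data, which is the
meaning of ``sufficiently large $\mu$'' in \citet[Remark 2]{DZ}. The next theorem is
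the only information about the control problem that the convergence proof uses.

\begin{theorem}\label{thm_bounds}
Under Assumption \ref{ass}, all $u,v\in\HH^2$ satisfy
\begin{equation}\label{eq_bounds}
\frac\alpha2\|v-u\|^2\le J(v)-J(u)-\langle G(u),v-u\rangle\le\frac\beta2\|v-u\|^2 .
\end{equation}
\end{theorem}

In particular $\alpha\le\beta$. Our main result follows.

\begin{theorem}\label{thm_main}
Suppose that Assumption \ref{ass} holds with $\mu$ large enough that $\alpha>0$. Let
$0<\tau<2/\beta$ and $\hat c=\max\{|1-\tau\alpha|,|1-\tau\beta|\}\in[0,1)$. Then
\begin{equation}\label{eq_contr}
\|\Phi(u)-\Phi(v)\|\le\hat c\,\|u-v\|,\qquad u,v\in\HH^2,
\end{equation}
and there is $u^*\in\U$ such that, for every $u^0\in\U$ and $k\ge0$,
\begin{equation}\label{eq_conv}
\|u^k-u^*\|\le\hat c^{\,k}\|u^0-u^*\| .
\end{equation}
The control $u^*$ is the unique minimiser of $J$ over $\U$, and in particular it is
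stationary.
\end{theorem}

\begin{remark}
By Remark \ref{rem_ass}, Theorem \ref{thm_main} contains Theorem 2.4 of \citet{DZ}.
Inequality \eqref{eq_contr} also gives their Theorem 2.3, which bounds
$\|u^{k+1}-u^k\|$ by $(1-\tau(\rho\mu-K))\|u^k-u^{k-1}\|$ with $K$ independent of $\mu$,
and $\rho=1/2$ or $\rho=\delta/2$ according to the case. Indeed, $\hat c=1-\tau\alpha$ for
$\tau\le2/(\alpha+\beta)$, and under their hypotheses one may take $\lambda\ge\delta/2$;
see Remark \ref{rem_lambda}.
\end{remark}

\begin{remark}
For a multi-dimensional Brownian motion, read $C^\top C$, $C^\top D$, $D^\top D$,
$C^\top Z$ and $D^\top Z$ as sums over its components. The proofs are unchanged.
\end{remark}

\section{Examples}\label{sec_examples}

Neither example is used in the proofs. In both, $f^1=0$ and $g=0$, so that $Y=Z=0$.

\begin{example}[Sharpness]
Let $U=\R^2$ and $f^2(u)=\frac12(\mu u_1^2+Lu_2^2)$ with $L\ge\mu$. Then $\alpha=\mu$ and
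$\beta=L$, and $\Phi$ multiplies the two components of the control by $1-\tau\alpha$ and
$1-\tau\beta$. Thus neither $\hat c$ nor the range $\tau<2/\beta$ can be improved in general.
\end{example}

\begin{example}[Feedback iterates]\label{ex_feedback}
\citet{DZ} introduce the method through feedback maps,
\[
\phi^{k+1}_t(x)=\prox_U\big(\phi^k_t(x)-\tau\,\partial_uH_t(x,\phi^k_t(x),
Y^{t,x,\phi^k}_t,Z^{t,x,\phi^k}_t)\big),
\]
where the adjoint processes belong to the closed-loop state started from $(t,x)$. They
state that the controls $\tilde u^k_t=\phi^k_t(X^{\phi^k}_t)$ satisfy \eqref{eq_update},
and from then on work only with \eqref{eq_update}. Whenever that identification holds,
Theorem \ref{thm_main} applies to $\tilde u^k$. It does not hold in general, because
\eqref{eq_update} evaluates $\phi^{k+1}$ along the old state and $\tilde u^{k+1}$ evaluates
it along the new one. In fact \eqref{eq_conv} can fail for $\tilde u^k$, however large
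$\mu$ is and however small $\tau$ is.

Take $n=m=T=1$, $U=\R$, $dX_t=u_t\,dt$, $x_0=0$, $f^2(u)=\frac\mu2u^2$ and
$0<\tau\mu\le\frac12$. Let $\phi^0_t(x)=1+16(x-t)$. Then $\phi^k=\theta_k\phi^0$ with
$\theta_k=(1-\tau\mu)^k$. The control $u$ generated by $\theta\phi^0$ solves
$\dot u=16\theta(u-1)$ with $u_0=\theta$, so
\[
\tilde u^k_t=1-(1-\theta_k)e^{16\theta_kt}.
\]
Hence $\|\tilde u^0\|=1$ and $\tilde u^k\to0$, and \eqref{eq_conv} would force
$\|\tilde u^k\|\le1$ for all $k$. But some $\theta_k$ lies in $[\frac14,\frac12]$, and for
that $k$
\[
\|\tilde u^k\|\ge\tfrac12\Big(\int_0^1e^{8t}\,dt\Big)^{1/2}-1>8 .
\]
So the theorem has to be read as a statement about the recursion \eqref{eq_update}.
\end{example}

\section{Conclusion}\label{sec_conc}

For linear dynamics, convergence of the PPGM control iterates follows from the single
inequality \eqref{eq_bounds}, whose proof needs no bound on the adjoint processes.
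Linearity is what makes these processes cancel; with nonlinear coefficients, the Taylor
remainders of the drift and diffusion would appear, multiplied by $Y$ and $Z$. We have
not addressed that case, nor the convergence of the feedback iterates in a sense weaker
than \eqref{eq_conv}.

\appendix
\section{Proofs}

For $u,v\in\HH^2$ put $w=v-u$ and $\xi=X^v-X^u\in\s^2$, so that
\begin{equation}\label{eq_xi}
d\xi_t=(A_t\xi_t+B_tw_t)\,dt+(C_t\xi_t+D_tw_t)\,dW_t,\qquad\xi_0=0 .
\end{equation}
In both applications of It\^o's formula below, the stochastic integrands are sums of
products of a process in $\s^2$ and a process in $\HH^2$. By the Burkholder--Davis--Gundy
and Cauchy--Schwarz inequalities, their integrals are martingales and have mean zero.

\begin{lemma}\label{lem_state}
We have $\|\xi\|^2+\E|\xi_T|^2\le\kappa\|w\|^2$. If $\D_t\succeq\delta I$ for all $t$, then
also $\E|\xi_T|^2\ge\lambda\|w\|^2$.
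\end{lemma}

\begin{proof}
For any $\gamma\in\R$, It\^o's formula for $e^{\gamma t}|\xi_t|^2$ gives
\begin{equation}\label{eq_energy}
e^{\gamma T}\E|\xi_T|^2=\E\int_0^Te^{\gamma t}q_t\,dt,\qquad
q_t:=\gamma|\xi_t|^2+\xi_t^\top\A_t\xi_t+2\xi_t^\top\B_tw_t+w_t^\top\D_tw_t .
\end{equation}
Take $\gamma=-(a+2)$. Since $2b|\xi||w|\le|\xi|^2+b^2|w|^2$, we have
$q\le-|\xi|^2+(b^2+d)|w|^2$. As $e^{\gamma T}\le e^{\gamma t}\le1$, the first claim follows.
Now take $\gamma=a+2b^2/\delta$. Since
$2b|\xi||w|\le\frac{2b^2}{\delta}|\xi|^2+\frac\delta2|w|^2$, we have $q\ge\frac\delta2|w|^2$.
As $e^{\gamma t}\ge1$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_bounds}]
Apply It\^o's formula to $\xi_t^\top Y^u_t$, using \eqref{eq_adjoint} and \eqref{eq_xi}.
The terms containing $A$ and $C$ cancel, leaving
\[
\E\big[\xi_T^\top\nabla g(X^u_T)\big]
=\E\int_0^T\Big(w_t^\top(B_t^\top Y^u_t+D_t^\top Z^u_t)
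-\xi_t^\top\partial_xf_t(X^u_t,u_t)\Big)dt .
\]
By the definition of $G$, this says that
\[
\langle G(u),w\rangle=\E\Big[\int_0^T\big(\xi_t^\top\partial_xf_t(X^u_t,u_t)
+w_t^\top\partial_uf_t(X^u_t,u_t)\big)\,dt+\xi_T^\top\nabla g(X^u_T)\Big].
\]
Subtract this from $J(v)-J(u)$. With the notation
$R_h(z,z')=h(z')-h(z)-\nabla h(z)^\top(z'-z)$, we obtain
\begin{multline*}
J(v)-J(u)-\langle G(u),w\rangle\\
=\E\int_0^TR_{f^1_t}\big((X^u_t,u_t),(X^v_t,v_t)\big)\,dt
+\E\int_0^TR_{f^2_t}(u_t,v_t)\,dt+\E\,R_g(X^u_T,X^v_T).
\end{multline*}
If $\nabla h$ is $L$-Lipschitz, integration along the segment gives
$|R_h(z,z')|\le\frac L2|z'-z|^2$. By Lemma \ref{lem_state}, the three terms on the right
are therefore bounded in absolute value by $\frac12\|w\|^2$ times $L_1(1+\kappa)$, $L_2$ and
$L_g\kappa$ respectively. This proves the upper bound.

If $h-\frac\mu2|\cdot|^2$ is convex, then $R_h(z,z')\ge\frac\mu2|z'-z|^2$. So in the standard
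case the second term is at least $\frac\mu2\|w\|^2$, and in the singular case the third is
at least $\frac\mu2\E|\xi_T|^2\ge\frac{\lambda\mu}2\|w\|^2$. Bounding the other two terms as
before proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $S(u)=u-\tau G(u)$, and for $u,p\in\HH^2$ let
\[
r(u,p)=\tfrac12\|p-u\|^2-\tau\big(J(p)-J(u)-\langle G(u),p-u\rangle\big).
\]
By \eqref{eq_bounds}, $|r(u,p)|\le\frac{\hat c}2\|p-u\|^2$. Moreover, $r(u,p)$ equals
$-\langle S(u),p\rangle$ plus a function of $u$ alone and a function of $p$ alone. Hence
\[
\langle S(u)-S(v),p-p'\rangle=r(u,p')-r(u,p)+r(v,p)-r(v,p').
\]
Given $z\in\HH^2$ with $\|z\|=\|u-v\|$, take $p=\frac12(u+v+z)$ and $p'=\frac12(u+v-z)$.
By the parallelogram law,
\[
\langle S(u)-S(v),z\rangle\le\frac{\hat c}4\big(\|u-v+z\|^2+\|u-v-z\|^2\big)
=\hat c\,\|u-v\|^2 .
\]
The supremum over $z$ gives $\|S(u)-S(v)\|\le\hat c\,\|u-v\|$, and \eqref{eq_contr} follows
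because $\prox_U$ is $1$-Lipschitz.

By Banach's theorem, $\Phi$ has a fixed point $u^*=\Phi(u^*)\in\U$, and iterating
\eqref{eq_contr} gives \eqref{eq_conv}. The projection satisfies
$(x-\prox_Ux)^\top(y-\prox_Ux)\le0$ for $x\in\R^m$ and $y\in U$. For $v\in\U$, take
$x=u^*_t-\tau G(u^*)_t$ and $y=v_t$, and integrate to get $\langle G(u^*),v-u^*\rangle\ge0$.
The lower bound in \eqref{eq_bounds} now yields
\[
J(v)-J(u^*)\ge\frac\alpha2\|v-u^*\|^2,\qquad v\in\U .
\]
Thus $u^*$ is the unique minimiser. It is stationary because the quotient in the
definition of stationarity is nonnegative for every $v\ne u^*$.
\end{proof}

\begin{remark}\label{rem_lambda}
The proofs allow any $\kappa$ and $\lambda$ for which Lemma \ref{lem_state} holds, in place
of \eqref{eq_const}. Under condition (i) of Remark \ref{rem_ass}, or under (ii) with
$\B\equiv0$, take $\gamma=0$ in \eqref{eq_energy}. Minimising over $\xi$ gives
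$q\ge\delta|w|^2$, so $\lambda=\delta$ is allowed. Under (ii) in general, $\gamma=1$ gives
$q=|\xi+\B w|^2+\xi^\top\A\xi+w^\top(\D-\B^\top\B)w\ge\delta|w|^2$. So
$\lambda=\delta e^{-T}$ is allowed, and this is at least $\delta/2$ when $T\le\log2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Berger et~al.(2020)]{BAJN}
Berger, G.~O., Absil, P.-A., Jungers, R.~M., and Nesterov, Y. (2020).
On the quality of first-order approximation of functions with H\"older continuous gradient.
\emph{Journal of Optimization Theory and Applications}, 185:17--33.

\bibitem[Davey and Zheng(2025)]{DZ}
Davey, A. and Zheng, H. (2025).
Convergence of proximal policy gradient method for problems with control dependent
diffusion coefficients. arXiv:2505.18379.

\bibitem[Du et~al.(2013)]{DSL}
Du, N., Shi, J., and Liu, W. (2013).
An effective gradient projection method for stochastic optimal control.
\emph{International Journal of Numerical Analysis and Modeling}, 10(4):757--774.

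\bibitem[Goldstein(1964)]{Gold}
Goldstein, A.~A. (1964). Convex programming in Hilbert space.
\emph{Bulletin of the American Mathematical Society}, 70:709--710.

\bibitem[Gong et~al.(2017)]{Gong}
Gong, B., Liu, W., Tang, T., Zhao, W., and Zhou, T. (2017).
An efficient gradient projection method for stochastic optimal control problems.
\emph{SIAM Journal on Numerical Analysis}, 55(6):2982--3005.

\bibitem[Kerimkulov et~al.(2025)]{KSSZ}
Kerimkulov, B., \v{S}i\v{s}ka, D., Szpruch, {\L}., and Zhang, Y. (2025).
Mirror descent for stochastic control problems with measure-valued controls.
\emph{Stochastic Processes and their Applications}, article 104765. arXiv:2401.01198.

\bibitem[Levitin and Polyak(1966)]{LP}
Levitin, E.~S. and Polyak, B.~T. (1966). Constrained minimization methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 6(5):1--50.

\bibitem[Reisinger et~al.(2023)]{RSZ}
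Reisinger, C., Stockinger, W., and Zhang, Y. (2023).
Linear convergence of a policy gradient method for some finite horizon continuous time
control problems. \emph{SIAM Journal on Control and Optimization}, 61(6):3526--3558.

\bibitem[Sun et~al.(2021)]{SXY}
Sun, J., Xiong, J., and Yong, J. (2021).
Indefinite stochastic linear-quadratic optimal control problems with random coefficients:
closed-loop representation of open-loop optimal controls.
\emph{Annals of Applied Probability}, 31(1):460--499. Section number as in arXiv:1809.00261.

\bibitem[Wachsmuth and Wachsmuth(2022)]{WW}
Wachsmuth, D. and Wachsmuth, G. (2022).
A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert spaces.
arXiv:2204.00282.

\bibitem[Yong and Zhou(1999)]{YZ}
Yong, J. and Zhou, X.~Y. (1999).
\emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer.

\bibitem[Zhang(2017)]{Zhang}
Zhang, J. (2017).
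\emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}.
Springer.

\end{thebibliography}

\end{document}
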